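# CVaR and the Order of Optimal Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-level annealing trains a stopping policy by moving gradually from expected reward to Conditional Value at Risk (CVaR). We ask how the optimal stopping time moves along such a schedule. For CVaR it moves monotonically on every sample path: one Markov index gives the earliest optimal rule at every tail level. We then determine all pairs of rank-dependent criteria, with continuous probability weightings, whose optimal rules can be ordered in every finite problem. Two distinct criteria are ordered exactly when the first has the more concave utility and a CVaR weighting separates their weightings. This contains the classical comparison for expected utility and identifies the limit of its validity. It also characterizes CVaR as the only continuous weighting that always admits an earliest optimal stopping time. Finally, annealing can end at an arbitrarily poor local maximum. We give a single concave program whose maximizers solve the CVaR stopping problem at all tail levels.

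## 1 Introduction

**Tail-level annealing.** Jeong and Hong [1] maximize the lower-tail CVaR of a stopped reward. They prove that each fixed tail level has an optimal Markov rule. Their algorithm, DIOS, starts at tail level 1 and lowers the level during training, as in the soft-risk schedule of [2]. Their analysis keeps the level fixed and does not relate the optimal rules at different levels.

**Risk aversion and stopping.** Under expected utility, a more concave utility leads to earlier stopping. This is known for search and house selling [3, 4], and Bäuerle and Rieder [5, Theorem 3.4] prove it for partially observed Markov processes by backward induction and Jensen's inequality. Their theorem is the closest earlier result. Backward induction does not apply directly under probability weighting, because a decision on one branch changes the ranks of the outcomes on other branches. The work on stopping under probability distortion in [6, 7] solves the problem for a given distortion. We know of no earlier pathwise comparison of two weightings that covers all reward processes.

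**Characterizations of CVaR.** CVaR has been characterized through portfolio concentration [8], Bayes risks [9], and compensation for random assignment [10]. Our characterization uses the order on stopping times. It differs from supermodularity on the lattice of random variables, which holds for every spectral reward criterion [11, 12].

**Three questions about annealing.**

- **(Q1) Monotonicity.** Does lowering the tail level always lead to earlier stopping?
- **(Q2) Other schedules.** Which other ways of increasing risk aversion have this property?
- **(Q3) Optimization.** Does following a local maximum recover the optimal rules, and if not, what does?

**Contributions.**

- We construct one Markov index that solves all tail levels, assuming only integrability (Theorem 3.1).
- Our main result classifies the ordered pairs of rank-dependent criteria (Theorem 3.3). The weightings need not be concave, differentiable, or strictly increasing.
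- We characterize CVaR by the existence of earliest optimal rules (Theorem 3.5).
- We exhibit a trap for annealing and give an exact concave formulation for all levels together (Proposition 4.1 and Theorem 4.3).

Several tools are borrowed. Encoding a family of stopping problems by one process goes back to Gittins [13] and is developed by Bank and Föllmer [14]. Our exchange arguments follow the method of Topkis [15]. Reading a nested family of optimizers from the level sets of one convex problem is familiar from submodular optimization [16, 17].

## 2 Optimal stopping and rank-dependent criteria

### 2.1 Optimal stopping and CVaR

**Setup.** Let $(S_t)_{t=0}^T$ be a Markov process in $\mathbb R^d$ with transition kernels $P_t$ and natural filtration $(\mathcal F_t)$. The initial state may be random. The rewards $R_t=g_t(S_t)$ are nonnegative and integrable, with $g_t$ Borel. Let $\mathcal T$ be the set of stopping times with values in $\{0,\dots,T\}$.

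Inequalities between stopping times hold almost surely. A problem is *finite* if the state process takes finitely many values. An optimal stopping time is *earliest* if it is at most every other optimal stopping time.

**CVaR.** Write $F_X$ for the distribution function of $X$ and $\mathrm{VaR}_p(X)$ for its lower $p$-quantile. For integrable $X\ge0$ and $\beta\in(0,1]$,

$$
\beta\,\mathrm{CVaR}_\beta(X):=\int_0^\beta \mathrm{VaR}_p(X)\,dp
=\int_0^\infty(\beta-F_X(x))^+dx
=\sup_{\nu\ge0}\{\beta\nu-\mathbb E(\nu-X)^+\}. \tag{1}
$$

For $\beta<1$, the supremum is attained at $\mathrm{VaR}_\beta(X)$ [18]. Define $V_\beta^*:=\sup_{\tau\in\mathcal T}\mathrm{CVaR}_\beta(R_\tau)$.

### 2.2 Rank-dependent criteria

A *weighting* is a continuous nondecreasing function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. A *utility* is a continuous function $u:\mathbb R_+\to\mathbb R_+$ with $u(0)=0$ and a positive derivative on $(0,\infty)$. The associated criterion [19] is

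$$
\rho_{u,w}(X):=\int_0^1u(\mathrm{VaR}_p(X))\,dw(p)=\int_0^\infty\bigl(1-w(F_X(x))\bigr)\,du(x). \tag{2}
$$

Expected utility corresponds to $w(p)=p$. A criterion is *spectral* if $u$ is the identity and $w$ is concave. The *CVaR weighting* at level $\beta$ is $p\mapsto\min\{p/\beta,1\}$.

Two criteria are *equivalent* if their weightings agree and their utilities are proportional. Otherwise they are *distinct*.

**Definition 2.1 (Stopping order).** Write $\rho_1\preceq\rho_2$ if every finite problem has a $\rho_1$-optimal stopping time $\sigma$ and a $\rho_2$-optimal stopping time $\tau$ with $\sigma\le\tau$.

The definition allows ties to be broken favorably, so a failure of $\preceq$ cannot be caused by tie-breaking.

## 3 CVaR within the stopping order

Proofs are in Appendix A.

### 3.1 One index for all tail levels

For a cap $\nu\in[0,\infty]$, define the continuation values of the capped reward by

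$$
C_T^\nu:=0,\qquad C_t^\nu(s):=\int\max\{g_{t+1}(s')\wedge\nu,\;C_{t+1}^\nu(s')\}\,P_t(s,ds').
$$

Let $W(\nu):=\max_{\tau}\mathbb E[R_\tau\wedge\nu]$. By (1), $\beta V_\beta^*=\sup_{\nu\ge0}\{W(\nu)-(1-\beta)\nu\}$, which is the envelope reduction of [1]. For $\beta\in(0,1)$, let $\nu_\beta$ be the smallest maximizer. Define the *tail index*

$$
\gamma_t(s):=\sup\{\beta\in(0,1):C_t^{\nu_\beta}(s)\le g_t(s)\},\qquad \sup\emptyset:=0.
$$

**Theorem 3.1 (Index rule).** The functions $\gamma_t$ are Borel and $\gamma_T\equiv1$. For every $\beta\in(0,1]$,

$$
\tau_\beta:=\min\{t:\gamma_t(S_t)\ge\beta\}
$$

is the earliest $\mathrm{CVaR}_\beta$-optimal stopping time. In particular, $\tau_\alpha\le\tau_\beta$ whenever $\alpha\le\beta$.

Thus, as the tail level decreases, the decision at each time and state changes at most once, from continuing to stopping. The index depends on the initial distribution through $\nu_\beta$.

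### 3.2 Separation by CVaR

The index rule also bounds the optimal rules of other criteria.

**Lemma 3.2 (Comparison with the index rule).** Let $\beta\in(0,1]$, let $w$ be a weighting with $w(\beta)=1$, and let $\sigma\in\mathcal T$.

**(a)** If $w$ is concave and $k:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, and concave, then

$$
\rho_{\mathrm{id},w}\bigl(k(R_{\sigma\wedge\tau_\beta})\bigr)\ge\rho_{\mathrm{id},w}\bigl(k(R_\sigma)\bigr).
$$

**(b)** If $w$ is convex on $[0,\beta]$, then some stopping time $\sigma'\ge\tau_\beta$ satisfies $\rho_{\mathrm{id},w}(R_{\sigma'})\ge\rho_{\mathrm{id},w}(R_\sigma)$.

Our main theorem says that every universal comparison arises in this way.

**Theorem 3.3 (Separation).** Let $\rho_i=\rho_{u_i,w_i}$, $i=1,2$, be distinct criteria. The following are equivalent.

**(i)** $\rho_1\preceq\rho_2$.

**(ii)** The requirement of Definition 2.1 holds for finite problems with $T=1$.

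**(iii)** The function $u_1\circ u_2^{-1}$ is concave, and there is $\beta\in(0,1]$ such that

$$
w_1(\beta)=w_2(\beta)=1,\qquad w_1\text{ is concave on }[0,\beta],\qquad w_2\text{ is convex on }[0,\beta].
$$

Suppose these conditions hold. In any problem with integrable $u_2(R_t)$, let $\tau^\circ$ be the level-$\beta$ index rule for the rewards $u_2(R_t)$. Restricting to $\sigma\le\tau^\circ$ does not change the optimal value of $\rho_1$. Restricting to $\tau\ge\tau^\circ$ does not change the optimal value of $\rho_2$.

Condition (iii) says that both criteria depend only on the lowest $\beta$-fraction of outcomes. Within that tail, the first weights ranks pessimistically and the second optimistically. The CVaR weighting is uniform on the tail and lies between them. Taking $w_1(p)=w_2(p)=p$ recovers the expected-utility comparison.

**Corollary 3.4 (Monotone schedules).**

**(a)** If $\rho'\preceq\rho\preceq\rho''$ and $\rho$ is distinct from both neighbors, then $\rho$ has a CVaR weighting.

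**(b)** Distinct spectral criteria satisfy $\rho_1\preceq\rho_2$ if and only if $\rho_2=\mathrm{CVaR}_\beta$ for some $\beta$ with $w_1(\beta)=1$.

**(c)** Let $u_1\circ u_2^{-1}$ be concave and nonlinear. Then $\rho_{u_1,w}\preceq\rho_{u_2,w}$ if and only if $w$ is a CVaR weighting.

By (a), a schedule of distinct criteria that is monotone in every problem must use CVaR weightings at all interior points. This excludes interpolating linearly between the mean and CVaR. By (c), the classical effect of a more concave utility survives a common probability weighting only when that weighting is a CVaR weighting.

### 3.3 Earliest optimal rules

**Theorem 3.5 (Characterization of CVaR).** A criterion $\rho_{u,w}$ has an earliest optimal stopping time in every finite problem if and only if $w$ is a CVaR weighting.

## 4 A concave program for all tail levels

### 4.1 A trap for annealing

Although the optimal rules are nested, a local method need not find them.

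**Proposition 4.1.** Let $\beta,\epsilon\in(0,1)$. There is a problem with $T=1$, deterministic $S_0$, and $V_\beta^*=1$ with the following properties. Write $\phi$ for the probability of stopping at time 0.

**(a)** The policy $\phi=0$ uniquely maximizes expected reward.

**(b)** For some $\delta>0$ and every $\alpha\in[\beta,1]$, the $\mathrm{CVaR}_\alpha$ objective is strictly decreasing in $\phi\in[0,\delta]$.

**(c)** The policy $\phi=0$ has $\mathrm{CVaR}_\beta$ at most $\epsilon$.

Exact projected gradient ascent in $\phi$, started at the risk-neutral optimum, therefore stays there under every schedule in $[\beta,1]$.

### 4.2 The concave formulation

Let $M_t:=\max_{r\le t}R_r$.

**Lemma 4.2 (Drawdown form).** For $\beta\in(0,1]$ and $\tau\in\mathcal T$,

$$
\beta\,\mathrm{CVaR}_\beta(M_\tau)-\mathbb E[M_\tau-R_\tau]\le\beta\,\mathrm{CVaR}_\beta(R_\tau),
$$

with equality at $\tau=\tau_\beta$.

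Let $\psi=(\psi_t)_{t=0}^T$ range over adapted nonnegative weights with $\sum_t\psi_t=1$. These are the pathwise stopping weights of [1], now allowed to depend on the history. Define

$$
\tau_\beta^\psi:=\min\{t:\psi_0+\dots+\psi_t\ge\beta\},\qquad Z_x^\psi:=\sum_{t=0}^T\psi_t\mathbf 1\{M_t\le x\}.
$$

For Borel $b:\mathbb R_+\to[0,1]$ with $\int_0^\infty(1-b(x))\,dx<\infty$, set

$$
\mathcal G(\psi,b):=\int_0^\infty\frac{1-b(x)^2}{2}\,dx-\mathbb E\left[\int_0^\infty\bigl(Z_x^\psi-b(x)\bigr)^+dx+\sum_{t=0}^T\psi_t(M_t-R_t)\right].
$$

**Theorem 4.3 (Simultaneous concave formulation).**

**(a)** The functional $\mathcal G$ is jointly concave, with maximum $\mathcal G^*=\int_0^1\beta V_\beta^*\,d\beta$. The maximum is attained with

$$
\psi_0^*+\dots+\psi_t^*=\max_{r\le t}\gamma_r(S_r).
$$

**(b)** Every feasible pair satisfies

$$
\int_0^1\beta\left(V_\beta^*-\mathrm{CVaR}_\beta(R_{\tau_\beta^\psi})\right)d\beta\le\mathcal G^*-\mathcal G(\psi,b).
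$$

**(c)** If $(\psi,b)$ maximizes $\mathcal G$, then $\tau_\beta^\psi$ is $\mathrm{CVaR}_\beta$-optimal for every $\beta\in(0,1]$.

Thus the quantiles of one randomized stopping time solve all the CVaR problems. The objective is an expectation over a single trajectory, so estimating it requires no batch quantile.

## 5 A worked example

Let $T=1$, with two initial states.

- State $A$ has probability $3/5$. Stopping pays 5, and continuing pays 0 or 20 with equal probabilities.
- State $B$ has probability $2/5$. Stopping pays 2, and continuing pays 0 or 5 with equal probabilities.

| Decision at $A$ | Decision at $B$ | Mean | $\frac12(\text{Mean}+\mathrm{CVaR}_{1/2})$ | $\mathrm{CVaR}_{1/2}$ |
|---|---|---|---|---|
| stop | stop | 3.8 | 3.2 | 2.6 |
| stop | continue | 4.0 | 3.5 | **3.0** |
| continue | stop | 6.8 | **3.8** | 0.8 |
| continue | continue | **7.0** | 3.5 | 0.0 |

Risk aversion increases from left to right, yet the optimal decision at $B$ changes from continue to stop and back to continue. Along the CVaR schedule between the same endpoints, there is no such reversal. The indices are $\gamma_0(A)=4/5$ and $\gamma_0(B)=1/3$.

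## 6 Conclusion

The earliest CVaR-optimal stopping times are nested and are described by one index. Every ordered pair of distinct rank-dependent criteria is separated by a CVaR weighting. The nested structure also gives a concave formulation of the whole family of CVaR problems.

**Limitations and future work.** We treat precommitted stopping in discrete time with a finite horizon. The classification concerns comparisons valid in all finite problems, and particular models may admit more.

Continuity of the weightings matters. In a finite problem, $\mathrm{VaR}_\beta$ is maximized by stopping when the reward first reaches $\mathrm{VaR}_\beta(M_T)$, or at $T$ otherwise. These rules are also nested.

Theorem 4.3 gives concavity in the stopping weights. It does not give concavity in neural-network parameters, and we have not tested the formulation numerically.

## Appendix A. Proofs

We use the following standard facts [20, Section 1]. The Snell envelope of an integrable reward process is a supermartingale dominating the reward. Its first contact with the reward is the earliest optimal stopping time, and the envelope stopped there is a martingale.

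### Proof of Theorem 3.1

By backward induction, $C_t^\nu(s)\le\nu$, and $C_t^\nu(s)$ is nondecreasing in $\nu$ and 1-Lipschitz for finite $\nu$. The Snell envelope of $R_t\wedge\nu$ is $U_t^\nu=\max\{R_t\wedge\nu,C_t^\nu(S_t)\}$. Since $C_t^\nu\le\nu$, its first contact time is

$$
\sigma_\nu=\min\{t:R_t\ge C_t^\nu(S_t)\}.
$$

Hence $\sigma_\nu$ is nondecreasing in $\nu$, which is an instance of the expected-utility comparison. Moreover,

$$
R_t<\nu\quad\text{for }t<\sigma_\nu. \tag{3}
$$

Fix $\beta<1$ and define

$$
K_\beta(\tau,\nu):=\beta\nu-\mathbb E(\nu-R_\tau)^+=\mathbb E[R_\tau\wedge\nu]-(1-\beta)\nu.
$$

The function $W$ is bounded and continuous, so $\nu_\beta$ exists. The pair $(\sigma_{\nu_\beta},\nu_\beta)$ maximizes $K_\beta$. By (1), $\sigma_{\nu_\beta}$ is optimal.

Let $\tau$ be any optimal rule and put $q=\mathrm{VaR}_\beta(R_\tau)$. Then $(\tau,q)$ maximizes $K_\beta$. Thus $q\ge\nu_\beta$ and $\tau$ is optimal for the cap $q$. It follows that $\tau\ge\sigma_q\ge\sigma_{\nu_\beta}$.

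For $\alpha<\beta$, adding the optimality inequalities for $\nu_\alpha$ and $\nu_\beta$ gives $(\beta-\alpha)(\nu_\beta-\nu_\alpha)\ge0$. As $\alpha\uparrow\beta$, the limit of $\nu_\alpha$ is a maximizer at level $\beta$ and is at most $\nu_\beta$. Therefore $\beta\mapsto\nu_\beta$ is nondecreasing and left-continuous. For $\beta\in(0,1)$, this gives

$$
\gamma_t(s)\ge\beta\iff C_t^{\nu_\beta}(s)\le g_t(s).
$$

So $\gamma_t$ is Borel, $\gamma_T\equiv1$, and $\tau_\beta=\sigma_{\nu_\beta}$.

The map $(\beta,X)\mapsto\beta\,\mathrm{CVaR}_\beta(X)$ is continuous on $(0,1]\times L^1$, and all stopped rewards are dominated by $M_T$. This gives a closure property:

**(C)** If $\beta_j\uparrow\beta$, the rule $\tau^{(j)}$ is optimal at level $\beta_j$, and $\tau^{(j)}\to\tau$ almost surely, then $\tau$ is optimal at level $\beta$.

Finally, $\tau_1=\lim_{\beta\uparrow1}\tau_\beta\le\sigma_\infty$. By (C), $\tau_1$ maximizes expected reward, so $\tau_1=\sigma_\infty$. ∎

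### Proof of Lemma 3.2

For $\beta<1$, write $\nu=\nu_\beta$ and $K=K_\beta$. For $\beta=1$, set $\nu=\infty$. In both cases write $\tau^*=\tau_\beta=\sigma_\nu$.

**An exchange inequality.** Call $(\tau,r)$ *admissible* if $R_t\le r$ for all $t<\tau$. If $(\tau,r)$ is admissible and $r\le q<\infty$, then every stopping time $\zeta$ satisfies

$$
K(\zeta,q)+K(\tau,r)\le K(\zeta\wedge\tau,r)+K(\zeta\vee\tau,q). \tag{4}
$$

Indeed, the integrands agree on $\{\zeta\ge\tau\}$. On $\{\zeta<\tau\}$ we have $R_\zeta\le r$, so the right integrand minus the left is

$$
(q-r)-\bigl[(q-R_\tau)^+-(r-R_\tau)^+\bigr]\ge0.
$$

By (3), $(\tau^*,\nu)$ is admissible.

**Stopping earlier.** We claim that

$$
\mathrm{CVaR}_\alpha(R_{\sigma\wedge\tau^*})\ge\mathrm{CVaR}_\alpha(R_\sigma)\qquad(0<\alpha\le\beta). \tag{5}
$$

Fix a finite $q\ge0$. If $q\le\nu$, then $U_{\tau^*}^q=R_{\tau^*}\wedge q$. Optional sampling on $\{\sigma>\tau^*\}$ gives $K_\alpha(\sigma,q)\le K_\alpha(\sigma\wedge\tau^*,q)$.

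If $q>\nu$, then (4) and the maximality of $K(\tau^*,\nu)$ give $K(\sigma,q)\le K(\sigma\wedge\tau^*,\nu)$. Since $(\beta-\alpha)q\ge(\beta-\alpha)\nu$, we obtain $K_\alpha(\sigma,q)\le K_\alpha(\sigma\wedge\tau^*,\nu)$. Taking the supremum over $q$ proves (5).

**Stopping later.** We construct $\sigma'\ge\tau^*$ such that

$$
\mathrm{CVaR}_\beta(R_{\sigma'}\vee c)\ge\mathrm{CVaR}_\beta(R_\sigma\vee c)\qquad(c\ge0). \tag{6}
$$

For $\beta=1$, take $\sigma'=\sigma\vee\tau^*$. The martingale property gives $\mathbb E[R_{\sigma'}\mid\mathcal F_\sigma]\ge R_\sigma$, and Jensen's inequality gives (6).

For $\beta<1$, set

$$
q=\mathrm{VaR}_\beta(R_\sigma),\qquad\bar\sigma=\sigma\wedge\inf\{t:R_t\ge q\},\qquad\sigma'=\bar\sigma\vee\tau^*.
$$

The pair $(\bar\sigma,q)$ is admissible and $R_{\bar\sigma}\wedge q\ge R_\sigma\wedge q$. Fix $c\ge0$ and define

$$
K^c(\tau,r):=\beta c+\int_c^{r\vee c}\bigl(\beta-P(R_\tau\le x)\bigr)dx=K(\tau,r\vee c)+\mathbb E(c-R_\tau)^+.
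$$

This is the functional $K$ for the rewards $R_t\vee c$ and the cap $r\vee c$. Consequently,

$$
\beta\,\mathrm{CVaR}_\beta(R_\sigma\vee c)=K^c(\sigma,q)\le K^c(\bar\sigma,q). \tag{7}
$$

Both $(\bar\sigma,q\vee c)$ and $(\tau^*,\nu\vee c)$ are admissible for these rewards. Hence (4) applies whichever cap is smaller:

$$
K^c(\bar\sigma,q)+K^c(\tau^*,\nu)\le K^c(\zeta,r)+K^c(\sigma',q\vee\nu), \tag{8}
$$

where $\zeta=\bar\sigma\wedge\tau^*$ and $r=q\wedge\nu$.

We show that $K^c(\zeta,r)\le K^c(\tau^*,\nu)$. If $r\le c$, the left side is $\beta c$. The right side is $\beta c+K(\tau^*,\nu)-K(\tau^*,c\wedge\nu)\ge\beta c$.

If $r>c$, let $\zeta'$ equal $\zeta$ on $\{R_\zeta>c\}$ and $\tau^*$ elsewhere. This is a stopping time because $\zeta\le\tau^*$. It satisfies $R_{\zeta'}\vee c\ge R_\zeta\vee c$ and $(c-R_{\zeta'})^+\le(c-R_{\tau^*})^+$. Therefore

$$
K^c(\zeta,r)\le K(\zeta',r)+\mathbb E(c-R_{\zeta'})^+\le K(\tau^*,\nu)+\mathbb E(c-R_{\tau^*})^+=K^c(\tau^*,\nu).
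$$

Now (7), (8), and (1) prove (6).

**Passing to general weightings.** For nonnegative integrable $Y,Y'$ with quantile functions $Q,Q'$, we use two equivalences [21, Section 4.A].

- $\int_0^pQ\le\int_0^pQ'$ for all $p$ if and only if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for all continuous nondecreasing concave $f$ on $\mathbb R_+$.
- $\int_p^1Q\le\int_p^1Q'$ for all $p$ if and only if $\mathbb E(Y\vee c)\le\mathbb E(Y'\vee c)$ for all $c\ge0$.

Apply them to the tail variables $\mathrm{VaR}_{\beta\xi}(X)$, where $\xi$ is uniform on $(0,1)$.

By the first equivalence, (5) remains true after applying $k$ to both rewards. In (a), $w$ has a density that is a nonnegative mixture of the indicators of $(0,p)$, $p\le\beta$. Integration proves (a).

By the second equivalence, (6) compares the integrals of the quantile functions over every interval $(p,\beta)$. In (b), $w$ has a density that is a nonnegative mixture of the indicators of these intervals. Integration proves (b). ∎

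### Proof of Theorem 3.3

Put $k=u_1\circ u_2^{-1}$. Assume (iii). If the domain of $k$ is bounded, extend $k$ continuously by a constant. Lemma 3.2, applied to the rewards $u_2(R_t)$, gives the final assertion of the theorem. Optimal rules exist in finite problems, so (i) follows. Clearly (i) implies (ii).

Assume (ii). The idea is to use a rare gamble on which the two criteria disagree to control their decisions on a much larger event. This lets us place a second gamble at different ranks for the two criteria.

**Conventions.** A problem with $T=1$ is a list of *nodes*, its initial states. Each node has a sure reward $R_0$ and outcomes $R_1$. A *mass* is an unconditional probability. A node is *passive* if $R_1=R_0$.

There are finitely many rules, and their values are continuous in the masses and rewards. Strict preferences therefore survive small perturbations. Agent $i$ maximizes $\rho_i$. By (ii), there is no node of positive mass at which every optimal rule of agent 1 continues and every optimal rule of agent 2 stops.

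Intervals are closed and nondegenerate. Write $w([p,p'])=w(p')-w(p)$, and write $I\le J$ if $\max I\le\min J$. For a *triple* $0<x_-<x_0<x_+$, put

$$
\lambda_i:=\frac{u_i(x_0)-u_i(x_-)}{u_i(x_+)-u_i(x_0)}.
$$

The function $k$ is concave exactly when $\lambda_1\ge\lambda_2$ for all triples. It is linear exactly when equality always holds.

A *binary node* has sure reward $x_0$ and outcomes $x_-,x_+$ with masses $s,s'$. Suppose the decisions at the other nodes put mass $r$ on $[0,x_-]$, mass $m$ at $x_0$, and their remaining mass on $[x_+,\infty)$. By (2), agent $i$'s gain from continuing has the sign of

$$
w_i(J)-\lambda_iw_i(I),\qquad I=[r,r+s],\quad J=[r+s+m,\;r+s+m+s']. \tag{9}
$$

We will prove inequalities of the form

$$
w_1(J_1)\,w_2(I_2)\le w_1(I_1)\,w_2(J_2). \tag{10}
$$

For any $x_0,\lambda>0$, the triples $(x_0-\lambda\varepsilon,x_0,x_0+\varepsilon)$ have $\lambda_1,\lambda_2\to\lambda$ as $\varepsilon\downarrow0$. This gives the following fact, which also holds with the agents exchanged.

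**(Z)** If (10) fails, there are arbitrarily narrow triples, with any prescribed $x_0>0$, such that $w_1(J_1)>\lambda_1w_1(I_1)$ and $w_2(J_2)<\lambda_2w_2(I_2)$.

**Step 1: Equal ranks.** One binary node and passive masses realize any $I\le J$ in (9). Thus (ii) and (Z) give (10) whenever $I_1=I_2\le J_1=J_2$.

Taking $[0,p]$ and $[p,1]$ gives $w_2(p)\le w_1(p)$. Define

$$
a:=\max\{p:w_1(p)=0\},\qquad\beta:=\min\{p:w_2(p)=1\}.
$$

Then $a<\beta$. Both weightings vanish on $[0,a]$ and equal 1 on $[\beta,1]$.

**Step 2: Forcing opposite decisions.** A *frame* is a problem consisting of:

- passive mass $a$ at reward 0;
- passive mass $1-\beta$ at a reward above all others;
- $n$ binary nodes, called *switches*, with a common sure reward $x_0$;
- the remaining mass, passive at $x_0$.

The frame is *forcing* if every optimal rule of agent 1 stops at all switches and every optimal rule of agent 2 continues at all switches.

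Set $n=1$ if $w_1=w_2$ and $n=2$ otherwise. We show that forcing frames exist with arbitrarily small total switch mass. A single switch with masses $l,h$ has $I=[a,a+l]$ and $J=[\beta-h,\beta]$ in (9).

*Case $w_1=w_2=w$.* The quantities $w(I)$ and $w(J)$ are positive, continuous in $l$ and $h$, and tend to zero with them. So $w(J)/w(I)$ takes every positive value with $l,h$ arbitrarily small. A triple with $\lambda_1<\lambda_2$ would then contradict (ii). Hence $k$ is concave. Since the criteria are distinct, some triple has $\lambda_1>\lambda_2$. Choosing the ratio between these numbers gives a forcing frame.

*Case $w_1\ne w_2$.* Choose $p$ with $w_2(p)<w_1(p)$, so that $a<p<\beta$. Take $h=l$ small. Step 1, applied to $I\le[a+l,p]$ and to $[p,\beta-l]\le J$, gives

$$
\frac{w_2(I)}{w_1(I)}\le\frac{w_2(p)}{w_1(p)}<1,\qquad
\frac{w_1(J)}{w_2(J)}\le\frac{1-w_1(p)}{1-w_2(p)}<1.
$$

Thus $w_2(J)w_1(I)>w_2(I)w_1(J)$ for every small $l$. Fix such an $l$. Choose $0<l'\le l$ so small that this inequality persists when agent 2's intervals are replaced by $I+l'$ and $J-l'$.

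By (Z) with the agents exchanged, there is an outer switch with masses $l',l'$ that is forcing on its own. Add an inner switch with masses $l,l$, taken from the passive mass at $x_0$. Choose its triple by the exchanged (Z), using $I,J$ for agent 1 and $I+l',J-l'$ for agent 2.

If this triple is sufficiently narrow, it lies inside the outer triple and preserves both strict preferences at the outer switch. Given those decisions, (9) applies to the inner switch with the stated intervals. The frame is therefore forcing.

**Step 3: Different ranks.** Let $I_i\le J_i$, $i=1,2$, be four subintervals of $[a,\beta]$ with the same length $s$. Let $\mathbf d_i\in\mathbb R_+^3$ list the lengths of the parts of $[a,\beta]$ below $I_i$, between $I_i$ and $J_i$, and above $J_i$.

*Claim.* Inequality (10) holds if $\mathbf d_1$ exceeds $\mathbf d_2$ in at most $n$ coordinates.

The vectors have equal sums, so the condition is automatic when $n=2$.

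Suppose (10) fails. Associate the three coordinates with the reward sites $x_0-\varepsilon$, $x_0$, and $x_0+\varepsilon$. Build a *core* of total mass $\beta-a$ as follows.

- Put passive masses $\mathbf d_1\wedge\mathbf d_2$ on the sites.
- For each coordinate $j$ with $d_{1j}>d_{2j}$, add a *transfer node* of mass $d_{1j}-d_{2j}$. Its sure reward is site $j$, and its outcomes are distributed in proportion to $(\mathbf d_2-\mathbf d_1)^+$.
- Add a binary node, the *probe*, with masses $s,s$, sure reward $x_0$, and outcomes strictly between the outer sites.

Apart from the probe, stopping at all transfer nodes puts masses $\mathbf d_1$ on the sites. Continuing at all of them puts masses $\mathbf d_2$ there.

Take a forcing frame with total switch mass $\delta$, and use its $x_0$ for the core. Replace its passive mass at $x_0$ by the core, with masses multiplied by $1-\delta/(\beta-a)$. Merge each transfer node with a different switch. A merged node has the sure reward of the transfer node and the outcomes and masses of both nodes.

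As $\varepsilon\downarrow0$, the value of each rule converges to the frame's value under the same switch decisions, uniformly in the probe's triple. For small $\varepsilon$, agent 1 must therefore stop at every switch, merged or not, and agent 2 must continue at every switch.

Under these decisions, (9) applies to the probe. Agent $i$'s intervals have endpoints within $O(\delta)$ of those of $I_i,J_i$, and they do not depend on $\varepsilon$ or on the probe's triple.

Choose $\delta$ so small that (10) still fails for these intervals. Then choose $\varepsilon$, and finally choose the probe's triple by (Z). Agent 1 must continue at the probe and agent 2 must stop. This contradicts (ii) and proves the claim.

**Step 4: $w_2$ is convex on $[0,\beta]$.** Fix $z\in(a,\beta)$ and $\eta\in(0,1)$. For every sufficiently small $s$, there are adjacent intervals $I_1\le J_1$ of length $s$ in $[a,z]$ with

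$$
w_1(J_1)>(1-\eta)w_1(I_1).
$$

Otherwise the successive increments of $w_1$ would decay geometrically, giving $w_1(z-s)\le w_1(a+s)/\eta$. This is impossible for small $s$, since $w_1(z)>0=w_1(a)$.

Let $I_2\le J_2$ be intervals of length $s$ in $[z,\beta]$. Only the third coordinate of $\mathbf d_1$ can exceed that of $\mathbf d_2$. Step 3 gives $(1-\eta)w_2(I_2)\le w_2(J_2)$.

Subdividing and summing extends this inequality to all intervals $I\le J$ of equal length in $[z,\beta]$. Let $\eta\downarrow0$ and $z\downarrow a$. Then $w_2$ is midpoint convex and continuous, hence convex, on $[a,\beta]$. It is nondecreasing and vanishes on $[0,a]$, so it is convex on $[0,\beta]$.

**Step 5: $w_1$ is concave on $[a,\beta]$.** Let $I\le J$ be disjoint subintervals of $[a,\beta]$ of equal length. By Step 4, choose $z\in(a,\beta)$ at which $w_2$ has a positive derivative. If $w_1=w_2$, this holds at almost every point of $(a,\beta)$, and we choose $z$ between $I$ and $J$.

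Divide $I$ and $J$ into pieces of a small length $s$. Apply Step 3 to corresponding pieces, with $I_2=[z-s,z]$ and $J_2=[z,z+s]$. When $n=1$, only the middle coordinate of $\mathbf d_1$ can exceed that of $\mathbf d_2$. Summing gives

$$
w_1(J)\le w_1(I)\,\frac{w_2([z,z+s])}{w_2([z-s,z])}.
$$

Letting $s\downarrow0$ gives $w_1(J)\le w_1(I)$. By continuity this also holds for adjacent intervals, which proves concavity.

**Step 6: $a=0$.** Suppose $a>0$. By Steps 4 and 5, choose $z_i\in(a,\beta)$ such that $w_i$ is strictly increasing near $z_i$. Take $z_1=z_2$ if $w_1=w_2$.

Use the construction of Step 3, initially without a probe, with

$$
\mathbf d_1=(0,\;z_1-a,\;\beta-z_1),\qquad\mathbf d_2=(z_2-a,\;0,\;\beta-z_2).
$$

At most $n$ transfer nodes are needed. Fix a small $\delta$. Now add a probe with masses $s,s$, taking its mass from the passive node at reward 0. For sufficiently small $s$, the frame remains forcing after mass $2s$ is moved from 0 to $x_0$. The switch decisions are therefore still forced for small $\varepsilon$.

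Apart from the probe, agent 1 has exactly mass $a-2s$ below $x_0$. Its lower interval in (9) is $I_1=[a-2s,a-s]$, so $w_1(I_1)=0$.

The intervals $J_1$ and $I_2$ lie within $O(\delta+s)$ of $z_1$ and $z_2$, respectively. Hence $w_1(J_1)w_2(I_2)>0$ and (10) fails. Choosing the probe's triple by (Z) again contradicts (ii).

This proves all the conditions on the weightings.

**Step 7: $k$ is concave.** Suppose a triple has $\lambda_1<\lambda<\lambda_2$ for some $\lambda$. Use a binary node with this triple and masses $s,\lambda s$. It suffices to arrange that agent $i$'s intervals in (9) are

$$
[z_i-s,z_i]\quad\text{and}\quad[z_i,z_i+\lambda s],\qquad\text{where }w_i'(z_i)>0. \tag{11}
$$

The ratio of the upper weight to the lower then tends to $\lambda$. For small $s$, agent 1 must continue and agent 2 must stop.

Let $\beta_1=\min\{p:w_1(p)=1\}$ and $a_2=\max\{p:w_2(p)=0\}$. The derivative $w_1'$ is positive almost everywhere on $(0,\beta_1)$, and $w_2'$ is positive almost everywhere on $(a_2,\beta)$. If $a_2<\beta_1$, take $z_1=z_2$ and realize (11) with passive masses.

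Otherwise choose $z_1<\beta_1\le a_2<z_2$ with $w_i'(z_i)>0$. Put passive mass $z_1-s$ at 0. Add one node with sure reward $x_+$, outcome 0 of mass $z_2-z_1$, and outcome $x_++1$ of mass $1-z_2-\lambda s$. At $s=0$, agent $i$'s gain from continuing at this node is

$$
\bigl(1-w_i(z_2)\bigr)\bigl(u_i(x_++1)-u_i(x_+)\bigr)-\bigl(w_i(z_2)-w_i(z_1)\bigr)u_i(x_+).
$$

This is negative for agent 1. It is positive for agent 2 when $z_2$ is sufficiently close to $a_2$. These decisions persist for small $s$ and produce (11). This contradicts (ii) and completes the proof of (iii). ∎

### Proof of Corollary 3.4

A concave weighting that is convex on $[0,\beta]$ and equals 1 at $\beta$ is the CVaR weighting at level $\beta$. Theorem 3.3 imposes these conditions on the middle weighting in (a), on $w_2$ in (b), and on the common weighting in (c). The converse statements follow from the same theorem. ∎

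### Proof of Theorem 3.5

For sufficiency, apply Theorem 3.1 to $u(R_t)$.

For necessity, set $\rho_1=\rho_2=\rho_{u,w}$ and $n=1$, and define $a,\beta$ as in Step 1. Steps 4–6 used (ii) only through the construction of Step 3 and its variant in Step 6. We show that a failure of (10) in either construction produces a problem with no earliest optimal rule.

Replace the forcing frame by a frame with one switch whose triple is $(1,2,3)$. Put the top passive mass at reward 5. As in Step 2, we can choose arbitrarily small switch masses that make the criterion indifferent at the switch.

Let the switch's upper outcome $y$ vary over $[5/2,4]$. Stopping is strictly better at $y=5/2$, and continuing is strictly better at $y=4$. Both strict preferences persist after inserting the core with small $\varepsilon$, whatever the decision at the probe. They also survive the small transfer of mass in Step 6.

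If (10) fails, (Z) gives a probe with the following property. Continuing at the probe is strictly better when the rule stops at the switch. Stopping at the probe is strictly better when the rule continues at the switch. By (9), these comparisons do not depend on $y$.

Ignoring passive nodes, only two rules can be optimal: continue only at the probe, or continue only at the switch. By the intermediate value theorem, they have equal value for some $y$. Both are then optimal. Any stopping time below both must stop at both nodes and is strictly worse.

Thus the existence of earliest rules yields the conclusions of Steps 4–6. The weighting is both concave and convex on $[0,\beta]$, with $w(\beta)=1$. ∎

### Proof of Proposition 4.1

Put $H=1/(1-\beta)$ and $\delta=\epsilon\beta(1-\beta)$. Let $R_0=1$. Let $R_1=0$ with probability $\beta-\delta$ and $R_1=H$ otherwise.

For $\phi\le\delta$, the stopped reward has mass at most $\beta$ on $\{0,1\}$. For every $\alpha\ge\beta$, it therefore satisfies

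$$
\alpha\,\mathrm{CVaR}_\alpha=\phi+H\bigl[\alpha-\phi-(1-\phi)(\beta-\delta)\bigr].
$$

The slope in $\phi$ is $-H\delta<0$, which proves (b). For $\alpha=1$, the formula holds for all $\phi\in[0,1]$, which proves (a). At $\phi=0$, the $\mathrm{CVaR}_\beta$ is $H\delta/\beta=\epsilon$. Stopping immediately gives 1, so $V_\beta^*=1$. ∎

### Proof of Lemma 4.2

Since $M_\tau\ge R_\tau$, the difference of their quantile functions is nonnegative. Its integral over $(0,\beta)$ is at most its integral over $(0,1)$. This proves the inequality, with equality when $\beta=1$.

Let $\beta<1$, $\tau=\tau_\beta$, and $\nu=\nu_\beta$. By (3), $M_\tau\vee\nu=R_\tau\vee\nu$. Hence

$$
M_\tau-R_\tau=(\nu-R_\tau)^+-(\nu-M_\tau)^+.
$$

Using $\nu$ in (1) for $M_\tau$ gives

$$
\beta\,\mathrm{CVaR}_\beta(M_\tau)-\mathbb E[M_\tau-R_\tau]\ge K_\beta(\tau,\nu)=\beta V_\beta^*.\qquad∎
$$

### Proof of Theorem 4.3

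All terms of $\mathcal G$ are finite, because $(Z_x^\psi-b(x))^+\le1-b(x)$. The feasible set is convex and $Z_x^\psi$ is linear in $\psi$. Thus $\mathcal G$ is jointly concave.

Fix $\psi$. On each path, the set of $\beta\in(0,1]$ with $\tau_\beta^\psi=t$ has length $\psi_t$. Therefore

$$
\mathbb E\sum_t\psi_t(M_t-R_t)=\int_0^1\mathbb E\bigl[M_{\tau_\beta^\psi}-R_{\tau_\beta^\psi}\bigr]d\beta.
$$

Since $M$ is nondecreasing, $\{M_{\tau_\beta^\psi}\le x\}=\{Z_x^\psi\ge\beta\}$. For $v\in[0,1]$, it follows that

$$
\frac{1-v^2}{2}-\mathbb E(Z_x^\psi-v)^+
=\int_v^1\bigl(\beta-P(Z_x^\psi\ge\beta)\bigr)d\beta
\le\int_0^1\bigl(\beta-P(M_{\tau_\beta^\psi}\le x)\bigr)^+d\beta.
$$

The middle integrand is increasing in $\beta$. Equality therefore holds when $v$ equals

$$
b_\psi(x):=\inf\{\beta\in(0,1]:\beta\ge P(Z_x^\psi\ge\beta)\}.
$$

The function $b_\psi$ is nondecreasing and satisfies $b_\psi(x)\ge P(M_T\le x)$. It is feasible because $M_T$ is integrable.

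Integrate over $x$ and apply (1) and Lemma 4.2:

$$
\begin{aligned}
\mathcal G(\psi,b)\le\mathcal G(\psi,b_\psi)
&=\int_0^1\Bigl(\beta\,\mathrm{CVaR}_\beta(M_{\tau_\beta^\psi})-\mathbb E\bigl[M_{\tau_\beta^\psi}-R_{\tau_\beta^\psi}\bigr]\Bigr)d\beta\\
&\le\int_0^1\beta\,\mathrm{CVaR}_\beta(R_{\tau_\beta^\psi})\,d\beta
\le\int_0^1\beta V_\beta^*\,d\beta.
\end{aligned}
$$

The weights $\psi^*$ are feasible because $\gamma_T\equiv1$, and $\tau_\beta^{\psi^*}=\tau_\beta$ for every $\beta$. By Theorem 3.1 and Lemma 4.2, equality holds throughout at $(\psi^*,b_{\psi^*})$. This proves (a), and the same chain proves (b).

At any maximizer, (b) shows that $\tau_\beta^\psi$ is optimal for almost every $\beta$. The map $\beta\mapsto\tau_\beta^\psi$ is left-continuous on each path. Property (C) extends optimality to every $\beta\in(0,1]$, which proves (c). ∎
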